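# Sharp Signal Rates for e-values after Marginal Screening in Gaussian Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When features outnumber samples, the e-values method of Majumdar and Chatterjee screens the features marginally, fits one model on the same data, and scores each retained feature by dropping it. The validity of this combination was left open. We determine how strong the signals must be for it to work.

We consider Gaussian linear models with well-conditioned unit-variance features, bounded signal-to-noise ratio, and $n\le p\le\exp(n^\xi)$ for some $\xi<1/3$. At most $n/2$ features are retained, and e-values are computed from the Gaussian form of the bootstrap. Suppose every true feature has a coefficient and a marginal covariance of magnitude at least $\lambda$. The critical order of $\lambda$ for worst-case exact recovery is $n^{-1/4}$ when the number of top-ranked features is preset optimally, and $n^{-3/10}$ when that number may be random or data-driven. It is $n^{-1/3}$ for the best of all screens based on $X^\top y$. Sample splitting needs only $\lambda\gg\sqrt{\log p/n}$.

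The lower bounds use two true features and hold for every depth function and tuning. They also cover thresholded $t$-statistics and coefficients. Mahalanobis e-values, tuned to the model class, attain all three rates.

## 1 Introduction

Most wrapper methods for feature selection train many models. The e-values of Majumdar & Chatterjee (2022) train only one. They set each fitted coefficient to zero in turn, and measure how deep the result lies in the bootstrap distribution of the full estimate.

When $p>n$ the full model cannot be fitted, so these authors first apply Sure Independence Screening (SIS; Fan & Lv, 2008). They argue that sure screening, together with consistency on a fixed feature set, gives exact recovery. Their conclusion lists a theoretical validation of this step as future work.

In this paper we show that the two guarantees cannot simply be combined, and we find the exact price of using the same data twice. For the Gaussian model class of Section 3, with unit-variance features and the Gaussian bootstrap of Section 4, the critical signal size is as follows.

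| Screen applied before the single fit | Critical order of $\lambda$ |
|---|---|
| Top $d$ features, for given $d$ with $d\log(ep/d)=O(n)$ | $d^{-1/2}+\sqrt{d/n}$ |
| Top $d$ features, best preset $d$ | $n^{-1/4}$ |
| Top $\hat d$ features, best random or data-driven $\hat d$ | $n^{-3/10}$ |
| Best randomized function of $(X^\top y,y)$ | $n^{-1/3}$ |

For instance, take the customary size $d=\lfloor n/\log n\rfloor$, polynomial $p$, and $\lambda=n^{-0.01}$. With probability tending to one, SIS retains every true feature. Yet in the worst case e-values then return a wrong set, also with probability tending to one.

**How screening misleads a single fit.** The following heuristic explains the exponents. Measure marginal scores in standard errors, so that a weak true feature scores about $T=\sqrt n\lambda$. A well-conditioned design can contain about $n/T^2$ null features with scores of the same order. A marginal screen cannot tell them from the true feature.

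Place $N$ such features at the cutoff. Those that survive have predominantly positive noise. Now add one null feature, a *hub*, whose correlation with each of them is of order $N^{-1/2}$. Least squares adjusts the hub for the survivors only. Their noise therefore accumulates, and the hub acquires a $t$-statistic of order $\sqrt N$.

With a predictable cutoff this spurious statistic can reach $\sqrt n/T$. With a random cutoff, only a fraction $1/T$ of the features is typically close to it, which leaves $\sqrt{n/T^3}$. With a separate random cutoff for each feature, each contributes a bias of $1/T$, which leaves $\sqrt n/T^2$. Equating these three quantities with $T$ gives the last three rows of the table.

## 2 Related work

We focus on three lines of work.

The first concerns marginal screening. Fan & Lv (2008) proved that it retains the true features. Genovese et al. (2009) and Roy et al. (2022) studied its limits as a stand-alone selector. Reusing the data afterwards is known to distort tests and variance estimates (Freedman, 1983; Fan et al., 2012). Remedies include sample splitting (Wasserman & Roeder, 2009) and conditional inference (Lee & Taylor, 2014). We know of no earlier sharp signal rate for screening followed by an uncorrected fit, and no lower bound for such fits that covers all marginal screens.

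The second concerns the largest $t$-statistic over submodels. Berk et al. (2013) showed that it can be of order $\sqrt p$, using one feature that is equally correlated with many orthogonal ones. Our hub is their construction. In their example the submodel is chosen to maximize the statistic, whereas we must make a given screen choose badly. Bachoc et al. (2018) bounded the maximum over submodels of size $d$ by $O(\sqrt{\log p}+\delta_d\sqrt{d\log(ep/d)})$, for a restricted isometry constant $\delta_d$ bounded away from one. Proposition 5.5 removes the factor $\log(ep/d)$ when the whole covariance matrix is well conditioned.

The third concerns randomized selection. Tian & Taylor (2018) and Zrnic & Jordan (2023) use it to obtain valid inference, the latter for marginal screening among other procedures. Random thresholds also appear in Impagliazzo et al. (2022). Our upper bounds use the mutual information method of Russo & Zou (2016). Our last lower bound integrates by parts against a prior, in the spirit of the fingerprinting argument of Dwork et al. (2015).

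## 3 Preliminaries

We observe $n$ independent copies of $(x,Y)$, collected in $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$, where
$$x\sim N(0,\Sigma),\qquad Y=x^\top\beta+\sigma\varepsilon ,$$
and $\varepsilon\sim N(0,1)$ is independent of $x$. Let $\mathcal S_0=\operatorname{supp}(\beta)$ and $\mu=\Sigma\beta=\operatorname{Cov}(x,Y)$.

Throughout, $\kappa>1$ and $\xi\in(0,1/3)$ are fixed, and $n\le p\le\exp(n^\xi)$. We write $a\ll b$ when $a/b\to0$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$.

**The model class.** For $\lambda=\lambda_n>0$, let $\mathcal P(\lambda)$ consist of the laws satisfying:

- **(C1)** $\Sigma$ has unit diagonal and eigenvalues in $[1/\kappa,\kappa]$.
- **(C2)** $\operatorname{Var}Y=1$ and $\sigma^2\ge1/2$.
- **(C3)** $|\beta_j|\ge\lambda$ and $|\mu_j|\ge\lambda$ for all $j\in\mathcal S_0$.

Condition (C3) is the usual kind of signal assumption for SIS. We put $T=\sqrt n\lambda$.

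**Screens.** The vector of marginal *scores* is $z=X^\top y/\|y\|$. Features are thus standardized in the population. Let $S(d)$ index the $d$ largest values of $|z_k|$.

**Definition 3.1.** A *screen* returns a set $S$ with $|S|\le n/2$. It is

- *preset* if $S=S(d)$ for a deterministic $d=d_n$;
- *tuned* if $S=S(\hat d)$, where $\hat d$ is any function of $(X,y)$ and independent randomness;
- *marginal* if $S$ is any function of $(z,y)$ and independent randomness.

**The single fit.** We regress $y$ on $X_S$. This gives coefficients $\hat\beta_j$, the unbiased residual variance $\hat\sigma^2$, $t$-statistics $t_j$, and variance inflation factors
$$V_j=\|X_j\|^2\,[(X_S^\top X_S)^{-1}]_{jj}.$$
They satisfy $\hat\beta_j=\hat\sigma t_j\sqrt{V_j}/\|X_j\|$.

**Definition 3.2.** A selector $\hat{\mathcal S}_0\subseteq S$ is *monotone* if, whenever it contains $i$, it contains every $j\in S$ with
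$$|t_j|>|t_i|,\qquad|\hat\beta_j|>|\hat\beta_i|\qquad\text{and}\qquad V_j>V_i .$$

A monotone selector may otherwise depend on the data in any way. Thresholding $|t_j|$ or $|\hat\beta_j|$ is monotone. So is intersecting several monotone selectors, or choosing among them by any criterion.

## 4 Screened e-values

### 4.1 The e-value of a retained feature

We use the Gaussian form of the bootstrap, with infinitely many resamples:
$$\beta^*\sim N(\hat\beta,\Psi),\qquad\Psi=\tau^2\hat\sigma^2(X_S^\top X_S)^{-1}.$$
In fixed dimension, this is the large-sample form of the generalized bootstrap for our model.

Let $D$ be a bounded, affine invariant depth that is nonincreasing along rays from the mean of a Gaussian law. Then $D(\cdot,[\beta^*])$ is a nonincreasing function of the squared Mahalanobis distance from $\hat\beta$. Let $\beta^*_{-j}$ be $\beta^*$ with entry $j$ set to zero. Conditionally on the data, define
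$$e_*=\mathbb E D(\beta^*,[\beta^*]),\qquad e_j=\mathbb E D(\beta^*_{-j},[\beta^*]).$$
The e-values method with threshold shift $\delta$ selects $\{j\in S:e_j<(1+\delta)e_*\}$.

**Lemma 4.1.** *This selector is monotone for every $D$, $\tau$ and $\delta$. For Mahalanobis depth,*
$$|S|-3+t_j^2/\tau^2\ \le\ 1/e_j\ \le\ |S|-1+V_j(1+t_j^2/\tau^2). \tag{1}$$

Thus our lower bounds cover tuning by the bootstrap information criterion of Majumdar & Chatterjee (2022), or by validation. The same proof covers quantiles of the depth in place of its mean.

### 4.2 An algorithm attaining the optimal rates

Let $\psi(x)$ equal $0$ for $|x|\le T/3$, equal $1$ for $|x|\ge2T/3$, and equal $\sin^2\{\frac\pi2(3|x|/T-1)\}$ in between.

> **Algorithm 1.** Screened Mahalanobis e-values
>
> 1. Obtain $S$ in one of three ways.
>    - (a) Take $S=S(d)$.
>    - (b) Draw $U$ uniformly from $[T/3,2T/3]$ and take $S=\{k:|z_k|\ge U\}$.
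>    - (c) Include each $k$ independently with probability $\psi(z_k)$.
> 2. If $|S|>n/2$, keep its $\lfloor n/2\rfloor$ members with the largest $|z_k|$.
> 3. Regress $y$ on $X_S$ and compute the e-values with Mahalanobis depth.
> 4. Return $\hat{\mathcal S}_0=\{j\in S:e_j<1/(|S|+4\kappa)\}$.

The three screens are preset, tuned and marginal, respectively. Step 4 is a particular choice of $\delta$.

## 5 Theoretical results

For a screen followed by a selector, define the worst-case probability of recovery
$$\mathcal R_n(\lambda)=\inf_{P\in\mathcal P(\lambda)}P(\hat{\mathcal S}_0=\mathcal S_0).$$
Both stages may know $\lambda$ and $\kappa$. Our first result limits what any such procedure can achieve.

**Theorem 5.1.** *Let the selector be monotone.*

1. *If the screen is preset and $\lambda\ll n^{-1/4}$, then $\mathcal R_n(\lambda)\to0$.*
2. *If the screen is tuned and $\lambda\ll n^{-3/10}$, then $\mathcal R_n(\lambda)\to0$.*
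3. *If the screen is marginal and $\lambda\ll n^{-1/3}$, then $\limsup\mathcal R_n(\lambda)\le1/2$.*

*These statements hold for every $\kappa>1$, even if the infimum is restricted to $|\mathcal S_0|=2$.*

In part 2 a single law defeats all sizes $d\le n/2$ at once, so even an oracle choice of $d$ fails. All three bounds are attained, with no logarithmic gap.

**Theorem 5.2.** *Run Algorithm 1 with screen (a) and $d=\lceil\sqrt n\rceil$, with screen (b), or with screen (c). Let $\lambda^*$ be $n^{-1/4}$, $n^{-3/10}$ or $n^{-1/3}$, respectively. If $\lambda^*\ll\tau/\sqrt n\ll\lambda$, then $\mathcal R_n(\lambda)\to1$.*

The proof also shows that $\lambda\gg\sqrt{\log p/n}$ suffices when screening and fitting use separate halves of the sample. The polynomial losses are therefore caused by reusing the data.

Next we give the rate for a prescribed size.

**Theorem 5.3.** *Let $1\le d\le n/2$ satisfy $d\log(ep/d)=O(n)$, and put $\lambda^*=d^{-1/2}+\sqrt{d/n}$. If $\lambda\ll\lambda^*$, then $\mathcal R_n(\lambda)\to0$ for every monotone selector on $S(d)$. If $\lambda^*\ll\tau/\sqrt n\ll\lambda$, then $\mathcal R_n(\lambda)\to1$ for Algorithm 1 with screen (a).*

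The first term of $\lambda^*$ is the cost of retaining too few features. The second is the cost of retaining too many, and it dominates at customary sizes.

**Corollary 5.4.** *Apply any monotone selector to $S(d)$.*

1. *Let $p=n^{O(1)}$, $d=\lfloor n/\log n\rfloor$ and $\lambda=n^{-k}$ with $0<k<1/2$. Then $\mathcal R_n(\lambda)\to0$.*
2. *Let $p=2n$ and $d=\lfloor n/2\rfloor$. There is a constant $\lambda=\lambda(\kappa)>0$ with $\mathcal R_n(\lambda)\le0.01$ for all large $n$.*

*In both cases $P(\mathcal S_0\subseteq S(d))\to1$ uniformly over $\mathcal P(\lambda)$. All of this remains true if features are ranked by the sample correlations $|X_k^\top y|/(\|X_k\|\|y\|)$.*

The upper bound in Theorem 5.3 rests on the following estimate, which is also a bound for simultaneous post-selection inference. For $g\sim N(0,\Gamma)$ in $\mathbb R^p$ and $j\in S$, put
$$G_{j,S}=(\Gamma_{SS}^{-1}g_S)_j\big/\sqrt{(\Gamma_{SS}^{-1})_{jj}} .$$
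This is the standardized residual of $g_j$ given $g_{S\setminus\{j\}}$.

**Proposition 5.5.** *If $\Gamma$ is positive definite with condition number $K$, then for a universal constant $C$,*
$$\mathbb E\max_{|S|\le d,\ j\in S}|G_{j,S}|\le C\sqrt{d\log(eK)}+\sqrt{2\log(2p)} .$$

## 6 Conclusion

In the model class studied here, marginal screening followed by one fit and a monotone selector has a cube-root barrier. No choice of depth, bootstrap scale or detection threshold removes it. Randomizing the screen improves the rate from $n^{-1/4}$ to the barrier, and splitting the sample avoids it.

Three extensions remain. First, we have not shown that e-values from a finite weighted bootstrap, whose covariance has sandwich form, are monotone. Second, outside Corollary 5.4 we rely on population standardization and do not rank by sample correlations. Third, Algorithm 1 uses $\lambda$ and $\kappa$, and we do not address adaptation to them.

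## References

- Bachoc, F., Blanchard, G., and Neuvial, P. On the post selection inference constant under restricted isometry properties. *Electron. J. Statist.*, 12, 2018.
- Berk, R., Brown, L., Buja, A., Zhang, K., and Zhao, L. Valid post-selection inference. *Ann. Statist.*, 41, 2013.
- Dwork, C., Smith, A., Steinke, T., Ullman, J., and Vadhan, S. Robust traceability from trace amounts. *FOCS*, 2015.
- Fan, J., Guo, S., and Hao, N. Variance estimation using refitted cross-validation in ultrahigh dimensional regression. *J. R. Stat. Soc. B*, 74, 2012.
- Fan, J. and Lv, J. Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. B*, 70, 2008.
- Freedman, D. A. A note on screening regression equations. *Amer. Statist.*, 37, 1983.
- Genovese, C., Jin, J., and Wasserman, L. Revisiting marginal regression. arXiv:0911.4080, 2009.
- Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. Reproducibility in learning. *STOC*, 2022.
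- Kleitman, D. J. and Winston, K. J. On the number of graphs without 4-cycles. *Discrete Math.*, 41, 1982.
- Lee, J. D. and Taylor, J. E. Exact post model selection inference for marginal screening. arXiv:1402.5596, 2014.
- Majumdar, S. and Chatterjee, S. Feature selection using e-values. *ICML*, 2022. arXiv:2206.05391.
- Muirhead, R. J. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
- Roy, S., Tewari, A., and Zhu, Z. High-dimensional variable selection with heterogeneous signals: a precise asymptotic perspective. arXiv:2201.01508, 2022.
- Russo, D. and Zou, J. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- Tian, X. and Taylor, J. Selective inference with a randomized response. *Ann. Statist.*, 46, 2018.
- van der Vaart, A. W. and Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer, 1996.
- Wasserman, L. and Roeder, K. High-dimensional variable selection. *Ann. Statist.*, 37, 2009.
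- Zrnic, T. and Jordan, M. I. Post-selection inference via algorithmic stability. *Ann. Statist.*, 51, 2023.

# Appendix

We abbreviate "with probability tending to one" to w.h.p. Put $\ell=\sqrt{\log n\log p}$, so that $\sqrt{\log p}\ll\ell\ll n^{1/6}$.

## A Least squares after screening

Let $\Gamma=\Sigma-\mu\mu^\top=\operatorname{Cov}(x\mid Y)$. Since $\beta^\top\Sigma\beta=1-\sigma^2$, the Cauchy–Schwarz inequality gives $\sigma^2\Sigma\preceq\Gamma\preceq\Sigma$. Hence $\Gamma$ has eigenvalues in $[1/(2\kappa),\kappa]$ and diagonal entries at most one. Also
$$\|\mu\|^2\le\kappa,\qquad\Gamma\beta=\sigma^2\mu .$$

Rotate the sample by an orthogonal matrix with first row $y^\top/\|y\|$. The array $(y,X)$ becomes
$$\begin{pmatrix}\|y\|&z^\top\\0&\tilde X\end{pmatrix},\qquad z=\|y\|\mu+g. \tag{2}$$
Here $g$ and the $n-1$ rows of $\tilde X$ are independent $N(0,\Gamma)$ vectors, independent of $y$. Note that $\|y\|=\sqrt n+O_P(1)$ and that $\|g\|_\infty\le2\sqrt{\log p}$ w.h.p.

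For $j\in S$, write $A=S\setminus\{j\}$ and $\nu=n-|S|$. In the population regression of $x_j$ on $(x_A,Y)$, the coefficient of $x_A$ is $\gamma=\Gamma_{AA}^{-1}\Gamma_{Aj}$. The residual variance is $v_j=1/(\Gamma_{SS}^{-1})_{jj}\in[1/(2\kappa),1]$. Define
$$u_j=\frac{z_j-\gamma^\top z_A}{\sqrt{v_j}}=\sqrt{v_j}\,(\Gamma_{SS}^{-1}z_S)_j,\qquad\Delta^2=z_S^\top\Gamma_{SS}^{-1}z_S .$$
If $S\supseteq\mathcal S_0$, then $\Gamma_{SS}^{-1}\mu_S=\beta_S/\sigma^2$, and so
$$u_j=\|y\|\sqrt{v_j}\,\beta_j/\sigma^2+G_{j,S}. \tag{3}$$

**Lemma A.1.** *Let $\log n\le m\ll n$. Let $\mathcal F$ be a family of at most $e^m$ sets of size at most $n/2$, determined by $(z,y)$ and independent randomness. Then w.h.p., uniformly over $S\in\mathcal F$ and $j\in S$,*
$$t_j=\frac{(1+o(1))\,u_j}{\sqrt{1+(\Delta^2-u_j^2)/\nu}}+O(\sqrt m),\qquad V_j=\frac{1+o(1)}{v_j(1+t_j^2/\nu)},$$
$$\|X_j\|^2=(1+o(1))n,\qquad\Delta^2=O\big(n+|S|\log(ep/|S|)\big).$$

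Every tuned or marginal screen lies in such a family with $m=\log n$. For a tuned screen, take the family of all $S(d)$.

*Proof.* The statistic $t_j$ is also the $t$-statistic of $y$ in the regression of $X_j$ on $(y,X_A)$, since both are the same function of one sample partial correlation. By (2), the column $y$ acts in that regression as an indicator of the first row. Therefore
$$t_j=\frac{z_j-\hat\gamma^\top z_A}{\sqrt{(1+H)\,\mathrm{RSS}/\nu}},\qquad H=z_A^\top(\tilde X_A^\top\tilde X_A)^{-1}z_A,$$
where $\hat\gamma$ and RSS come from regressing $\tilde X_j$ on $\tilde X_A$.

Condition on $(z,y)$ and $\mathcal F$, which are independent of $\tilde X$. Normal regression theory gives
$$\mathrm{RSS}/v_j\sim\chi^2_\nu,\qquad z_j-\hat\gamma^\top z_A=\sqrt{v_j}\,(u_j+\sqrt H\zeta),\qquad\zeta\sim N(0,1).$$
Since $z_A^\top\Gamma_{AA}^{-1}z_A=\Delta^2-u_j^2$, we also have $H=(\Delta^2-u_j^2)/W$ with $W\sim\chi^2_{\nu+1}$ (Muirhead, 1982, Theorem 3.2.12). If $A$ is empty, then $H=0$.

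A union bound over at most $ne^m$ pairs $(S,j)$ shows that w.h.p. every $\zeta$ is $O(\sqrt m)$ and every one of these chi-square variables is $(1+o(1))\nu$. This proves the formula for $t_j$.

A union bound over all columns gives $\|X_j\|^2/n=1+O(\sqrt{\log p/n})$. The residual sum of squares of $X_j$ on $X_A$ alone is $\mathrm{RSS}\,(1+t_j^2/\nu)$, which gives the formula for $V_j$.

Finally, $\Delta^2\le4\kappa^2\|y\|^2+2g_S^\top\Gamma_{SS}^{-1}g_S$. For fixed $S$ of size $d$, the last quadratic form is $\chi^2_d$. Apply $P(\chi_d^2>x)\le2^{d/2}e^{-x/4}$ with $x=n+8d\log(ep/d)$, and sum over all sets of size at most $n/2$. ∎

## B Theoretical proofs

### B.1 Proofs of main results

All the lower bounds use one family of laws. A *configuration* consists of:

- a weak index $w\ge2$;
- groups $J$ of a common size $N$, each with its own hub index $h$, such that the groups, the hubs, $w$ and the index $1$ are pairwise disjoint;
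- a level $M_k\ge0$ for each $k\ge2$.

There may be no groups. A sequence of configurations is *admissible* if $\sum_kM_k^2\ll n$ and $N\ll n$. We always have $\lambda\to0$.

Put $a_k=2M_k/\sqrt n$ and $b=(1-1/\kappa)/2$. Take independent variables $x_1,\varepsilon\sim N(0,1)$, and $\eta_k\sim N(0,1-a_k^2)$ for the non-hubs $k\ge2$. For the hub $h$ of a group $J$, put
$$\eta_h=\frac b{\sqrt N}\sum_{k\in J}\eta_k+\eta_h',$$
where $\eta_h'$ is an independent centered Gaussian chosen so that $\operatorname{Var}\eta_h=1-a_h^2$. Define
$$x_k=a_kx_1+\eta_k\quad(k\ge2),\qquad Y=\frac{x_1}2+\frac{2\lambda}{1-a_w^2}\,\eta_w+\sigma\varepsilon,$$
with $\sigma$ chosen so that $\operatorname{Var}Y=1$.

Then $\mathcal S_0=\{1,w\}$, $\beta_1\to1/2$, $\beta_w\ge2\lambda$ and $\sigma^2\to3/4$. Moreover,
$$\mu_1=1/2,\qquad\sqrt n\,\mu_k=M_k+2T\,\mathbb 1\{k=w\}\quad(k\ge2).$$
Since $\|a\|\to0$ and the groups are disjoint, $\|\Sigma-I\|_{\rm op}\le b+o(1)$. So the law belongs to $\mathcal P(\lambda)$ for large $n$.

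We use two auxiliary results about admissible sequences.

**Lemma B.1.** *The law of $(y,z)$ is within $o(1)$ in total variation of the following law. Take $y\sim N(0,I_n)$ and independent standard normals $\zeta_1,\dots,\zeta_p$. Set $z_1=(\|y\|+\sqrt3\,\zeta_1)/2$ and*
$$z_w=M_w+2T+\zeta_w,\qquad z_h=M_h+\frac b{\sqrt N}\sum_{k\in J}\zeta_k+\sqrt{1-b^2}\,\zeta_h$$
*for each group $J$ with hub $h$. Set $z_k=M_k+\zeta_k$ for all other $k$.*

**Lemma B.2.** *Suppose that w.h.p. $S$ lies in a family as in Lemma A.1, and let $\omega\gg T+\sqrt{m\log p}$. Call a group $J$ with hub $h$ a* witness *if*
$$h\in S,\qquad|J\cap S|\ge N/4,\qquad B:=\frac1{\sqrt N}\sum_{k\in J\cap S}(z_k-M_k)\ge\omega .$$
*For every monotone selector, the probability that a witness exists and $\hat{\mathcal S}_0=\mathcal S_0$ tends to zero.*

For tuned and marginal screens, the requirement on $\omega$ is $\omega\gg T+\ell$.

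#### Proof of Theorem 5.1 and the lower bound in Theorem 5.3

We divide the proof into three parts: preset, tuned and marginal screens. By Lemma B.1, we may evaluate events concerning $(y,z)$ under the simpler law stated there.

The first two parts share an observation. Suppose all members of a group $J$ have level $M$. Uniformly in $x\ge0$,
$$\frac1N\sum_{k\in J}\mathbb 1\{|z_k|\ge x\}\ge\bar\Phi(x-M)-\epsilon_J,$$
$$\frac1N\sum_{k\in J}\zeta_k\mathbb 1\{|z_k|\ge x\}\ge\phi(x-M)-\phi(x+M)-\epsilon_J,$$
where $\mathbb E\epsilon_J^2=O(1/N)$. This is the $L^2$ maximal inequality for VC classes with a square-integrable envelope (van der Vaart & Wellner, 1996, Theorem 2.14.1).

Let $\hat c$ be the *cutoff* of $S(d)$, that is, the $d$th largest $|z_k|$. We have $\bar\Phi(0.5)>0.3$ and $\phi(0.5)-\phi(1.3)>0.15$. Hence $J$ is a witness for $S(d)$, with $\omega=\sqrt N/10$, whenever
$$\epsilon_J\le0.05,\qquad|\hat c-M|\le0.5,\qquad\hat c+M\ge1.3,\qquad z_h\ge\hat c. \tag{4}$$

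**Proof of part 1.** We treat Theorem 5.1(1) and Theorem 5.3 together. By passing to subsequences, we may assume that one of the following two cases holds for all $n$.

*Case $d\le\sqrt n$.* Either hypothesis gives $d(T+\ell)^2\ll n$. Use no groups. Give $d$ features other than $w$ the level $2T+\ell$, and all others the level zero. This configuration is admissible. Since $\max_k|\zeta_k|=o_P(\ell)$, these $d$ features outrank $w$ w.h.p., so $w\notin S(d)$.

*Case $d>\sqrt n$.* Put $d'=\min\{d,\ n/\log(ep/d)\}$. We have $d'\ge\sqrt n$ for large $n$, and $d'\asymp d$ in Theorem 5.3. Either hypothesis therefore lets us choose $N$ with
$$(T+\ell)^2\ll N\ll d' .$$

Define $c$ by $2\bar\Phi(c)=d/p$. Since $d/p\le1/2$, we have $0.67<c\le\sqrt{2\log(p/d)}$. Use one group at level $c$, put its hub at level $\ell$, and set all other levels to zero. This configuration is admissible because $Nc^2+\ell^2\ll n$.

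For fixed $\epsilon\in(0,1/2)$,
$$2\bar\Phi(c+\epsilon)\le e^{-\epsilon^2/2}d/p,\qquad2\bar\Phi(c-\epsilon)\ge e^{\epsilon^2/2}d/p .$$
All but $N+3\ll d$ of the scores are independent standard normals. Apply Chebyshev's inequality to the numbers of absolute scores above $c\pm\epsilon$. This gives $\hat c-c\to0$ in probability.

Also $z_h=\ell+O_P(1)$ and $c\ll\ell$. So (4) holds w.h.p., and Lemma B.2 applies.

**Proof of part 2.** Here $T\ll n^{1/5}$. Choose an integer $\Lambda$ with $T+\ell\ll\Lambda\ll n^{1/5}$. Use $\Lambda$ groups of size $N=\Lambda^2$, at the levels $1,2,\dots,\Lambda$. Put every hub at level $2\Lambda$, and set all other levels to zero. Then $\sum_kM_k^2\le\Lambda^5+4\Lambda^3\ll n$.

The following events hold w.h.p.

- All groups have $\epsilon_J\le0.05$, because $\Lambda/N\to0$.
- We have $|z_w|\le\Lambda\le z_h$ for every hub $h$.
- More than $p/2$ scores exceed $1/2$ in absolute value. Indeed $2\bar\Phi(1/2)>0.6$, and all but $o(p)$ scores are independent standard normals.

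On these events, consider any $d\le n/2$ with $w\in S(d)$. Its cutoff lies in $[1/2,\Lambda]$, so some level $M\in\{1,\dots,\Lambda\}$ satisfies (4). Thus every $S(d)$ either omits $w$ or has a witness with $\omega=\Lambda/10$. Lemma B.2 completes this part.

**Proof of part 3.** Here $T\ll n^{1/6}$. Choose $\Lambda$ with $T+\ell\ll\Lambda\ll n^{1/6}$, and put $q=\Lambda^4/(p-1)$. Then $q\to0$.

We draw the configuration at random. For $k\ge2$, take independent $I_k\sim\text{Bernoulli}(q)$. Independently across $k$, let $M_k$ be exponential with mean $\Lambda$ if $I_k=1$, and zero otherwise. Let $\mathcal K=\{k:I_k=1\}$. Draw distinct $w,h$ uniformly from $\mathcal K$, and use the single group $J=\mathcal K\setminus\{w,h\}$.

By Chebyshev's inequality, w.h.p. $|\mathcal K|=(1+o(1))\Lambda^4$ and $\sum_kM_k^2\le3\Lambda^6\ll n$. Lemmas B.1 and B.2 hold along every admissible sequence, so they hold uniformly over such configurations. A worst case is at most an average. Hence, for any fixed $\epsilon>0$ and $\omega=\epsilon\Lambda/2$,
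$$\mathcal R_n(\lambda)\le P(w\in S,\ J\text{ is not a witness})+o(1). \tag{5}$$
The probability is taken over the configuration and the law of Lemma B.1.

*Hiding the weak feature and the hub.* Replace $z_w$ and $z_h$ by $M_w+\zeta_w$ and $M_h+\zeta_h$. The two shifts are $O_P(T+1)$ and do not depend on $(M_w,M_h)$. Shifting an exponential law of mean $\Lambda$ by $x$ changes it by at most $|x|/\Lambda$ in total variation.

Condition on all the underlying variables except $M_w$ and $M_h$. It follows that the joint law of
$$\big(y,\ z,\ \mathcal K,\ w,\ h,\ (M_k)_{k\in J}\big)$$
changes by $o(1)$. These variables and the randomness of the screen determine the event in (5).

We may therefore assume that $z_k=M_k+\zeta_k$ for every $k\ge2$. The triples $(I_k,M_k,z_k)$ are now i.i.d. and independent of $(y,z_1)$. Given all of these and $S$, the pair $(w,h)$ is uniform over distinct elements of $\mathcal K$.

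*Retention forces bias.* Given $I_k=1$, the score $z_k$ has density
$$f(x)=\int_0^\infty\Lambda^{-1}e^{-M/\Lambda}\phi(x-M)\,dM .$$
Integration by parts gives
$$\int_0^\infty\Lambda^{-1}e^{-M/\Lambda}(x-M)\phi(x-M)\,dM=\frac{f(x)-\phi(x)}\Lambda .$$
By Bayes' rule, the variables
$$R_k=I_k\zeta_k-\frac1\Lambda\Big(I_k-\frac q{1-q}(1-I_k)\Big)$$
therefore satisfy $\mathbb E(R_k\mid z_k)=0$. Also $\mathbb ER_k^2=O(q)$.

Given $(y,z)$ and the randomness of the screen, the set $S$ is fixed and the $R_k$ are independent and centered. Consequently
$$\mathbb E\Big(\sum_{k\in S\setminus\{1\}}R_k\Big)^2\le\sum_{k\ge2}\mathbb ER_k^2=O(\Lambda^4).$$

Put $\rho=|\mathcal K\cap S|/|\mathcal K|$. Since $|S|\le n/2\le p/2$,
$$\sum_{k\in\mathcal K\cap S}\zeta_k\ \ge\ \frac1\Lambda\Big(\rho|\mathcal K|-\frac{qp}{2(1-q)}\Big)-O_P(\Lambda^2)\ =\ \Lambda^3\big(\rho-\tfrac12-o_P(1)\big).$$
Removing $w$ and $h$ changes the sum by $O_P(1)$. So $B\ge\Lambda(\rho-\frac12-o_P(1))$.

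*Conclusion.* Outside an event of probability $o(1)$, the group $J$ is a witness whenever $\rho\ge\frac12+\epsilon$ and $h\in S$. Condition on $S$ and $\mathcal K$.

- If $\rho<\frac12+\epsilon$, then $w\in S$ has probability $\rho<\frac12+\epsilon$.
- Otherwise, the event $\{w\in S,\ h\notin S\}$ has probability $\rho(1-\rho)+o(1)\le\frac14+o(1)$.

Thus the right side of (5) is at most $\frac12+\epsilon+o(1)$. Since $\epsilon$ is arbitrary, the proof is complete. ∎

#### Proof of Theorem 5.2 and the upper bound in Theorem 5.3

Take any sequence of laws in $\mathcal P(\lambda)$ and put $r=\sqrt n\lambda^*$. In every case $\sqrt{\log p}\ll r\ll\tau\ll T$.

**Sure screening.** Let $\mathcal A=\{k:|\mu_k|\ge\lambda/4\}$. Since $\|\mu\|^2\le\kappa$,
$$|\mathcal A|\le16\kappa/\lambda^2=16\kappa n/T^2 .$$
By (2) and $T\gg\sqrt{\log p}$, w.h.p.
$$|z_k|<T/3\quad(k\notin\mathcal A),\qquad|z_k|>2T/3\quad(k\in\mathcal S_0). \tag{6}$$

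For screen (a) we have $d\ge|\mathcal A|$ for large $n$, so (6) gives $\mathcal S_0\subseteq S$. For screens (b) and (c), it gives $\mathcal S_0\subseteq S\subseteq\mathcal A$, and step 2 of the algorithm is inactive. In all cases $|S|\log(ep/|S|)=O(n)$ w.h.p. Hence $\Delta^2=O(n)$ by Lemma A.1.

**Reduction to the selection bias.** It suffices to prove that
$$\max_{j\in S}|G_{j,S}|=O_P(r). \tag{7}$$
Indeed, (3) and Lemma A.1 then give $|t_j|=O_P(r)$ uniformly over the retained null features. They also show that w.h.p. every true feature has $|t_j|$ at least a constant multiple of $T$, and that $V_j\le2\kappa+o(1)$ for all $j\in S$.

By (1), w.h.p. the null features have $1/e_j\le|S|+2\kappa$, while the true features have $1/e_j>|S|+4\kappa$. So step 4 returns $\mathcal S_0$.

**Screen (a).** The condition number of $\Gamma$ is at most $2\kappa^2$, and $\sqrt{d+\log p}=O(r)$. Thus (7) follows from Proposition 5.5.

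**An information bound.** For the other two screens, let $S'$ be the intersection of $\mathcal A$ with the output of step 1. Then $S'=S$ w.h.p. Condition on $y$, and for screen (b) also on $U$. This leaves the law of $g$ unchanged.

Let $\mathcal I$ be the mutual information between $S'$ and $g$ under this conditioning. For each fixed set $S$, the variables $G_{j,S}$ are standard normal, so $\mathbb E\exp(\max_jG_{j,S}^2/4)\le\sqrt2\,p$. The Donsker–Varadhan inequality gives
$$\mathbb E\max_{j\in S'}G_{j,S'}^2\le4\mathcal I+4\log(\sqrt2\,p). \tag{8}$$

**Screen (b).** Put $\alpha_k=\big|U-\|y\||\mu_k|\big|$. The indicator of $|z_k|\ge U$ equals its value at $g_k=0$ unless $|g_k|\ge\alpha_k$. That event has probability at most $e^{-\alpha_k^2/2}$.

A Bernoulli$(s)$ variable has entropy at most $2\sqrt s$. So subadditivity of entropy gives $\mathcal I\le2\sum_{k\in\mathcal A}e^{-\alpha_k^2/4}$. Averaging over $U$,
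$$\mathbb E\mathcal I\le\frac{6|\mathcal A|}T\int_{\mathbb R}e^{-x^2/4}\,dx=O(n/T^3).$$
Since $T\gg n^{1/5}=r$, this is $O(r^2)$. Now (8) gives (7).

**Screen (c).** Put $\bar\psi_k=\mathbb E(\psi(z_k)\mid y)$. The inclusion indicators are independent given $g$. Compare their conditional law with independent Bernoulli$(\bar\psi_k)$ variables, and bound each Kullback–Leibler divergence by the chi-square divergence. This gives
$$\mathcal I\le\sum_{k\in\mathcal A}\frac{\operatorname{Var}(\psi(z_k)\mid y)}{\bar\psi_k(1-\bar\psi_k)} .$$

By construction, $(\psi')^2\le9\pi^2T^{-2}\psi(1-\psi)$. The Gaussian Poincaré inequality and Jensen's inequality therefore bound each summand by $9\pi^2/T^2$. Hence $\mathcal I=O(n/T^4)$. Since $T\gg n^{1/6}=r$, this is $O(r^2)$, and (7) follows.

**Sample splitting.** Suppose instead that screen (b) is applied to one half of the sample, and the fit uses the other half. Then (6) needs only $T\gg\sqrt{\log p}$. On the second half, (8) holds with $\mathcal I=0$. The same argument gives recovery whenever $\sqrt{\log p}\ll\tau\ll T$. ∎

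#### Proof of Corollary 5.4

In both cases $d\log(ep/d)=O(n)$. Part 1 is immediate from Theorem 5.3.

If part 2 failed, we could find $n_1<n_2<\cdots$ and monotone selectors with $\mathcal R_{n_i}(1/i)>0.01$. This contradicts Theorem 5.3, because $\lambda^*\asymp1$. Sure screening follows from (6), since $T\gg\sqrt{\log p}$ and $d\gg\lambda^{-2}$.

Now let $\tilde S$ index the $d$ largest sample correlations. W.h.p. all column norms equal $\sqrt n\,(1+O(\sqrt{\log n/n}))$, so (6) still gives sure screening.

For the lower bound, let $\lambda\to0$. Use the configuration from the case $d>\sqrt n$ in part 1 of the lower bound proof, choosing $N\ge n^{0.9}$. Since $\hat c=O_P(\sqrt{\log n})$, w.h.p. $\tilde S$ and $S(d)$ differ only within
$$\mathcal B=\big\{k:\big||z_k|-\hat c\big|\le n^{-1/2}\log^2n\big\}.$$

Under the law of Lemma B.1, all but three scores are independent. On $[c-\frac12,c+\frac12]$, the densities of their absolute values sum to at most
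$$2p\,\phi(c-\tfrac12)+N\le e^{c/2}(1+c)\,d+N=n^{1+o(1)} .$$
Cover this interval by windows of length $n^{-1/2}\log^2n$, and apply Chernoff's bound to each. Since $\hat c-c\to0$, we get $|\mathcal B|\le n^{0.6}$ w.h.p.

The set $\mathcal B$ is determined by $z$. So w.h.p. $\tilde S$ lies in a family as in Lemma A.1, with $m=n^{0.6}$. Replacing $S(d)$ by $\tilde S$ changes $|J\cap S|$ by $o(N)$. It changes $B$ by $O_P(n^{0.6}\sqrt{\log n/N})=o_P(\sqrt N)$.

Hence w.h.p. $J$ remains a witness, with $\omega=\sqrt N/20\gg T+\sqrt{m\log p}$. Lemma B.2 gives $\mathcal R_n(\lambda)\to0$, and both parts follow as before. ∎

#### Proof of Proposition 5.5

Write $g_k=\langle f_k,Z\rangle$, where $Z$ is standard Gaussian and the vectors $f_k$ have Gram matrix $\Gamma$. Fix $j$. For $A\not\ni j$, let $\Pi_A$ project onto the span of $\{f_k:k\in A\}$. Put $r_A=f_j-\Pi_Af_j$ and $\bar r_A=r_A/\|r_A\|$. Then $G_{j,A\cup\{j\}}=\langle\bar r_A,Z\rangle$.

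We claim that for $0<\epsilon\le1$, the set $\{\bar r_A:|A|\le d\}$ has a $\sqrt2\epsilon$-net of size at most $(eK/\epsilon^2)^d$. The argument is an encoding in the style of Kleitman & Winston (1982).

Put $\alpha=\epsilon^2/K$. Given $A$, start from $F=\emptyset$ and repeat these steps.

1. Order the indices outside $F\cup\{j\}$ by decreasing $\theta_k=\langle f_k,r_F\rangle^2$, breaking ties by index.
2. Find the shortest nonempty initial segment in which members of $A$ make up a fraction at least $\alpha$. If there is none, stop.
3. Record the 0–1 string of membership in $A$ along this segment. Add the segment's members of $A$ to $F$.

At termination, every initial segment has a fraction less than $\alpha$ in $A$. Also $\theta_k=0$ on $F$. Summation by parts gives
$$\sum_{k\in A}\theta_k\le\alpha\sum_k\theta_k\le\alpha\,\lambda_{\max}(\Gamma)\,\|r_F\|^2 .$$
Consequently
$$\|\Pi_Ar_F\|^2\le\lambda_{\min}(\Gamma)^{-1}\sum_{k\in A}\theta_k\le\epsilon^2\|r_F\|^2 .$$
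Since $F\subseteq A$, we have $r_A=r_F-\Pi_Ar_F$. The angle between $r_A$ and $r_F$ is thus acute, with sine at most $\epsilon$. So $\|\bar r_A-\bar r_F\|\le\sqrt2\epsilon$.

The concatenated record has at most $d$ ones and length at most $d/\alpha$. Pad it with zeros to length $\lfloor d/\alpha\rfloor$. It determines $F$: replay the procedure, end each segment when its fraction of ones first reaches $\alpha$, and stop when no ones remain. The number of possible sets $F$ is therefore at most
$$\sum_{i\le d}\binom{\lfloor d/\alpha\rfloor}i\le(e/\alpha)^d,$$
which proves the claim.

Dudley's entropy integral now gives $\mathbb E\max_A\langle\pm\bar r_A,Z\rangle\le C\sqrt{d\log(eK)}$ for each $j$ and each sign. These $2p$ maxima are 1-Lipschitz functions of $Z$. By Gaussian concentration, taking the largest of them adds at most $\sqrt{2\log(2p)}$ to the expectation. ∎

### B.2 Proofs of auxiliary results

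**Proof of Lemma 4.1.** Put $d=|S|$, $A=S\setminus\{j\}$ and $s=t_j/\tau=\hat\beta_j/\sqrt{\Psi_{jj}}$. Let $\Psi_{A|j}=\Psi_{AA}-\Psi_{Aj}\Psi_{jA}/\Psi_{jj}$. By block inversion, the squared Mahalanobis distance of $\beta^*_{-j}$ from $\hat\beta$ is
$$Q_j=s^2+\big\|\Psi_{A|j}^{-1/2}\big(\beta_A^*-\hat\beta_A+\Psi_{Aj}\hat\beta_j/\Psi_{jj}\big)\big\|^2 .$$

The vector inside the norm is $N(s\theta,I+\theta\theta^\top)$, where $\theta=\Psi_{A|j}^{-1/2}\Psi_{Aj}/\sqrt{\Psi_{jj}}$. Moreover $1+\|\theta\|^2=\Psi_{jj}(\Psi^{-1})_{jj}=V_j$. For $d\ge2$ it follows that
$$Q_j\overset d=s^2+V_j\big(\zeta+s\sqrt{1-1/V_j}\big)^2+\chi^2_{d-2},$$
with $\zeta\sim N(0,1)$ independent of the chi-square variable. For $d=1$ we have $Q_j=s^2$ and $V_j=1$.

This law is stochastically increasing in both $|s|$ and $V_j$. So $|t_j|>|t_i|$ and $V_j>V_i$ imply $e_j\le e_i$, which proves monotonicity.

For Mahalanobis depth, $e_j=\mathbb E(1+Q_j)^{-1}$. Jensen's inequality gives
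$$1/e_j\le1+\mathbb EQ_j=d-1+V_j(1+s^2).$$
The other inequality in (1) is immediate for $d\le4$, because $Q_j\ge s^2$. For $d\ge5$, let $W=1/\chi^2_{d-2}$, which has mean $1/(d-4)$. By concavity,
$$e_j\le\mathbb E\frac W{(1+s^2)W+1}\le\frac1{s^2+d-3}.\qquad∎$$

**Proof of Lemma B.1.** Given $y$, both laws of $z$ are Gaussian. Let $\mu_{-1}$ be $\mu$ without its first entry, so that $\|\mu_{-1}\|\le\|a\|+2\lambda\to0$. The two means differ by a vector of norm
$$\big|\|y\|-\sqrt n\big|\,\|\mu_{-1}\|=o_P(1).$$

The true covariance has $\Gamma_{11}=3/4$ and, for $k,l\ge2$,
$$\Gamma_{1k}=a_k-\mu_k/2,\qquad\Gamma_{kl}=a_ka_l-\mu_k\mu_l+\operatorname{Cov}(\eta_k,\eta_l).$$
The matrix $\operatorname{Cov}(\eta)$ differs from the covariance of $(z_k)_{k\ge2}$ in the lemma by $a_k^2$ on the diagonal. It differs by $ba_k^2/\sqrt N$ between a hub and a member $k$ of its group, and nowhere else.

The two covariance matrices are therefore $O(\|a\|+\lambda)$ apart in Frobenius norm. Both have eigenvalues bounded away from zero. So the conditional Kullback–Leibler divergence is $o_P(1)$. Pinsker's inequality and bounded convergence finish the proof. ∎

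**Proof of Lemma B.2.** Recovery requires $S\supseteq\{1,w\}$. We work on the event that this holds and that some group $J$, with hub $h$, is a witness.

*The hub.* Consider the variable
$$\eta_h-\frac b{\sqrt N}\sum_{k\in J\cap S}\eta_k .$$
It is $x_h$ minus a linear combination of $x_1$ and $x_{J\cap S}$. It is also independent of $(x_{S\setminus\{h\}},Y)$. So it is the population residual of $x_h$. It follows that
$$1-b^2-o(1)\le v_h\le1-b^2/4+o(1),$$
$$\sqrt{v_h}\,u_h=(z_h-a_hz_1)-\frac b{\sqrt N}\sum_{k\in J\cap S}(z_k-a_kz_1)=(z_h-M_h)-bB+o_P(1).$$
The last step uses $a_kz_1=M_k+a_k(z_1-\sqrt n/2)$, together with $z_1-\sqrt n/2=O_P(1)$ and $\|a\|\to0$.

By (2) and a union bound over the groups,
$$\max_h|z_h-M_h|=O_P(\sqrt{\log p}),\qquad B^2\le\max_J\sum_{k\in J}(z_k-M_k)^2=O_P(N+\log p).$$
Hence $|u_h|\ge b\omega/2$ w.h.p., and $u_h^2=o_P(n)$.

*The weak feature.* The pair $(\eta_w,\,Y-x_1/2)$ is independent of $x_{S\setminus\{w\}}$. Its covariance is $2\lambda$, and $\operatorname{Var}(Y-x_1/2)=3/4$. So the population residual of $x_w$ is $\eta_w-\frac{8\lambda}3(Y-x_1/2)$. Therefore $v_w\to1$ and
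$$\sqrt{v_w}\,u_w=z_w-(a_w-4\lambda/3)z_1=8T/3+O_P(1).$$
In particular, $u_w^2=o_P(n)$.

*Comparison.* Put $\Theta^2=1+\Delta^2/\nu$. By Lemma A.1, $\Theta^2=O(\log p)$ w.h.p., and
$$\Theta\,t_j=(1+o_P(1))\,u_j+O_P(\sqrt{m\log p})\qquad\text{for }j=h,w .$$
Since $\omega\gg T+\sqrt{m\log p}$, we get $|t_w|/|t_h|=o_P(1)$.

Both squared $t$-statistics are $o_P(n)$. So Lemma A.1 also gives
$$V_w=1+o_P(1),\qquad V_h\ge(1-b^2/4)^{-1}-o_P(1).$$
Finally, $\hat\beta_j=\hat\sigma t_j\sqrt{V_j}/\|X_j\|$ gives $|\hat\beta_w|/|\hat\beta_h|=o_P(1)$.

Outside an event of probability $o(1)$, a monotone selector that contains $w$ must therefore contain the null feature $h$. ∎
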